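\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\eres}{\varepsilon^{\mathrm{res}}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\RR}{\mathbb R}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{One Defect per Light Cone:\\ Optimal Quantum Annealing across Free-Fermion Dirac Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how few defects quantum annealing can leave when it crosses a free-fermion critical point in a long time $T$, optimizing over all schedules, monotone or not. At a Dirac point in $d$ dimensions where the annealing parameter acts as a mass, the minimal defect density is asymptotic to the inverse volume of a ball of radius $vT$, with $v$ the Dirac velocity. Smooth schedules therefore attain the causal estimate of one defect per light cone, constant included. The theorem extends to any power-law density of states. On the ring of disagrees with an even number $n$ of spins, optimal annealing leaves a fraction $(1+o(1))/(2T)$ of the edges uncut below the threshold $T/n=1/2$, and finds the maximum cut with probability tending to one above it. For the Quantum Approximate Optimization Algorithm with $p\le n/2-1$ layers and total evolution time $T$, both large, the optimal uncut fraction is asymptotic to $1/[2p\sin\min(T/p,\pi/2)]$. This joins the annealing law to the recently proved value conjectured by Farhi, Goldstone and Gutmann. The main tool is a continuous-time quantum signal processing theorem for schedules that begin and end adiabatically.
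\end{abstract}

\maketitle

\section{Introduction}

A large system driven through a continuous phase transition in finite time does not reach its ground state. Kibble traced the remaining defects to causality: regions that cannot exchange a signal order independently, which suggests at least about one defect per causal volume~\cite{Kibble}. Zurek showed that a linear sweep does much worse~\cite{Zurek}. At a quantum critical point with a Dirac spectrum in $d$ dimensions, a linear sweep of duration $T$ leaves a defect density of order $T^{-d/2}$, the square root of the causal estimate~\cite{ZDZ,Dziarmaga,Polkovnikov}.

In quantum annealing the sweep is ours to choose, and the basic question is what the best choice achieves. Barankov and Polkovnikov optimized over power laws and obtained order $(\log T/T)^{d}$ at such points~\cite{BP}. Numerical optimal control indicates a speed limit set by the inverse gap~\cite{Caneva} and a transition at a critical ratio of duration to system size~\cite{WNR}. Variational principles give further schedules~\cite{Grabarits}. These works use particular families of schedules, approximations or numerics. To our knowledge the optimum over all schedules has not been determined even for the Ising chain. (Ref.~\cite{Otto} announces a manuscript on speed limits in that chain, which we have not seen.)

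The digital version of the question was recently settled for one model. Farhi, Goldstone and Gutmann (FGG) conjectured that the depth-$p$ Quantum Approximate Optimization Algorithm (QAOA) leaves a fraction $1/(2p+2)$ of the edges of a long ring uncut~\cite{FGG}. Mbeng, Fazio and Santoro proved the lower bound~\cite{MFS1}. Kol, Ben-Shahar, Sulimany and Englund~\cite{Kol}, and independently Marwaha~\cite{Marwaha}, proved that it is attained, by identifying each momentum mode with a Quantum Signal Processing (QSP) sequence. That theorem counts layers. It does not give the optimum at fixed evolution time, and its reduction uses the flat bands of the two Ising Hamiltonians.

Here we solve the continuous-time problem to leading order in $T$, for free-fermion transitions at which the control acts as a mass. At a Dirac point with velocity $v$ the least defect density is
\begin{equation}\label{eq:cone}
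  \rho^\ast(T)=\frac{1+o(1)}{\omega_d\,(vT)^d},
\end{equation}
where $\omega_d$ is the volume of the unit ball. For the ring we also find the sharp speed limit and the leading-order trade-off between depth and time. Our starting point is an observation of Ref.~\cite{Kol}: the FGG constant is fixed by unitarity at the one mode that cannot be steered. Every transition in our class has such a mode, and we show that it is the only obstruction.

\section{Annealing and the ring of disagrees}

\subsection{The protocol and the benchmark}

On a ring of $n$ spins, $n$ even, let $H_C=\sum_j\sigma^z_j\sigma^z_{j+1}$ and $B=\sum_j\sigma^x_j$. A \emph{schedule} of duration $T$ is any measurable function $s:[0,T]\to[0,1]$. Annealing evolves $|+\rangle^{\otimes n}$ under
\begin{equation}\label{eq:ring}
  H(s)=-(1-s)B+sH_C .
\end{equation}
Depth-$p$ QAOA applies $p$ layers $e^{-i\beta_jB}e^{-i\gamma_jH_C}$ instead. Its angles may have either sign, and its evolution time is $\sum_j(|\gamma_j|+|\beta_j|)$. In both cases the residual energy $\eres=(\langle H_C\rangle+n)/(2n)$ is the expected fraction of uncut edges.

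\subsection{Mode decomposition and the open problem}

A Jordan--Wigner transformation splits the dynamics into two-level systems~\cite{Dziarmaga,Wang}, one for each momentum $k_j=(2j-1)\pi/n$ with $1\le j\le n/2$. In a suitable basis,
\begin{equation}\label{eq:ringmode}
  H_k(s)=2\sin\tfrac k2\,\tau^x+4\cos\tfrac k2\,(s-\tfrac12)\,\tau^z .
\end{equation}
Let $P_k$ be the probability that mode $k$, started in the ground state of $H_k(0)$, ends in the excited state of $H_k(1)$. Then $\eres=\frac2n\sum_jP_{k_j}$, which tends to $\int_0^\pi P_k\,dk/\pi$ as $n\to\infty$.

We treat the following general class. The modes form a finite measure space with measure $dk$, and
\begin{equation}\label{eq:mode}
  H_k(s)=\Delta_k\tau^x+\big[\mu_k(s-s_c)+e_k\big]\tau^z ,
\end{equation}
with $0<s_c<1$, $\Delta_k\ge0$ and bounded real coefficients. Any linear interpolation between two traceless two-level Hamiltonians can be put in this form. Let $E_k=(\Delta_k^2+e_k^2)^{1/2}$ be the critical dispersion, and let $\cN(E)$ be the measure of the modes with $E_k\le E$. We assume that for some constants $c,c',\mu,\alpha>0$:
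\begin{itemize}
\item[(A1)] $\|H_k(s)\|\ge c\,(E_k+|s-s_c|)$ for all $k$ and $s$;
\item[(A2)] $|e_k|+|\mu_k-\mu|=o(E_k)$, uniformly as $E_k\to0$;
\item[(A3)] $\cN(E)\sim c'E^\alpha$ as $E\to0$.
\end{itemize}
By (A1) the gap closes only at $s_c$. By (A2) the control acts on the soft modes as a mass. In (A3), $\alpha=d/z$ for a gap closing at a point with dynamical exponent $z$. The ring satisfies all three, with $\mu=4$ and $\cN(E)\sim E/\pi$. The quantity to be found is
\begin{equation}
  \rho^\ast(T)=\inf_{s}\int P_k\,dk ,
\end{equation}
the infimum being over all schedules of duration $T$.

The difficulty is that one function $s(t)$ has two tasks. It must steer the modes with $E_k\sim1/T$ in a precise and strongly nonadiabatic way. It must also keep all other modes so nearly adiabatic that their total contribution is $o(T^{-\alpha})$.

\section{Main results}

\begin{theorem}\label{thm:main}
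Assume \emph{(A1)--(A3)} and put $C_\alpha=2^\alpha\,\Gamma(1+\alpha/2)^2$. As $T\to\infty$,
\begin{equation}\label{eq:main}
  \rho^\ast(T)=(1+o(1))\,C_\alpha\,\cN(1/T).
\end{equation}
For each $\eta>0$ there is a family of smooth schedules from $0$ to $1$, depending only on $\eta,\alpha,\mu,s_c$, that is within a factor $1+\eta$ of this value for all large $T$.
\end{theorem}

\begin{corollary}
Assume \emph{(A1)} and \emph{(A2)}. Let the modes be the momenta of a $d$-dimensional Brillouin zone, with measure $d^dk/(2\pi)^d$. Suppose that $E_k$ is continuous, vanishes only at $k_0$, and satisfies $E_k\sim v|k-k_0|$ there. Then \eqref{eq:cone} holds.
\end{corollary}

Indeed $\cN(E)\sim\omega_d(E/2\pi v)^d$ and $\omega_d=\pi^{d/2}/\Gamma(1+d/2)$. An example in every dimension is the lattice Dirac model
\[
  \sum_{j=1}^d\sin k_j\,\Gamma_j+\Big[2s-1-\sum_{j=1}^d(1-\cos k_j)\Big]\Gamma_0 ,
\]
where the $\Gamma_j$ are anticommuting Hermitian involutions. It is a sum of identical copies of \eqref{eq:mode}, with $\mu_k=2$, $e_k=O(|k|^2)$ and $v=1$, and we count defects per copy. For $d=2$ the sweep prepares a Chern insulator~\cite{QWZ} from a trivial one, and $\rho^\ast\sim1/(\pi T^2)$.

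On the infinite ring Theorem~\ref{thm:main} gives $1/(2T)$. On a finite ring this law persists up to a sharp threshold.

\begin{theorem}\label{thm:ring}
Fix $\delta>0$, and let $n,T\to\infty$ with $n$ even. If $T\le(1-\delta)n/2$, the least residual energy over all schedules is $(1+o(1))/(2T)$. If $T\ge(1+\delta)n/2$, there are smooth schedules for which the expected number of uncut edges tends to zero.
\end{theorem}

The optimal number of uncut edges thus falls as $n/(2T)$ until it reaches one, and then jumps to zero. The smallest gap of the modes is asymptotic to $2\pi/n$, so the threshold $n/2$ is $\pi$ divided by that gap. This proves, for the ring, the speed limit of Ref.~\cite{Caneva} and a transition of the kind seen in Ref.~\cite{WNR}.

\begin{theorem}\label{thm:qaoa}
Let $n\ge2p+2$ be even. As $\min(p,T)\to\infty$, the least residual energy of depth-$p$ QAOA with evolution time at most $T$ is
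\begin{equation}\label{eq:tradeoff}
  \frac{1+o(1)}{2R},\qquad R=p\,\sin\min\Big(\frac Tp,\frac\pi2\Big).
\end{equation}
\end{theorem}

For $T\ge\pi p/2$ this is the FGG value to leading order, and for $p\gg T$ it is the annealing optimum. Angles that attain the FGG value therefore need time at least $(\pi/2-o(1))p$, while a smooth anneal reaches the same energy in time $(1+o(1))p$. Likewise, a bang-bang schedule with $O(T)$ switches is worse than the best anneal by a constant factor on a long ring. For this model, that answers a question raised by the optimal-control analyses of Refs.~\cite{Yang,Brady}.

\section{The proof}

We first reduce the soft modes to a continuous QSP problem and derive the lower bound. We then solve that problem, return to the original modes, and treat the ring. The letter $N$ denotes an arbitrary positive integer, and $c,C$ denote positive constants that may change.

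\subsection{The soft modes as a QSP problem}

In the variables $u=t/T$, $\kappa=TE_k$ and $m=\mu T(s-s_c)$, the soft modes approximately obey
\begin{equation}\label{eq:dirac}
  i\partial_u\psi=\big(\kappa\,\tau^x+m(u)\,\tau^z\big)\psi .
\end{equation}
This is a Zakharov--Shabat system~\cite{ZS}, with $\kappa$ as the signal and $m$ in the role of the phases. The link between QSP and such scattering problems is developed in Ref.~\cite{AMT}. Write $U(u_1,u_0;\kappa)$ for the propagator and $|\up\rangle,|\dn\rangle$ for the eigenvectors of $\tau^z$. As $E_k\to0$, the initial ground state and the final excited state both tend to $|\up\rangle$. The excitation amplitude is therefore $\langle\up|U|\up\rangle$.

\paragraph{Bandwidth and parity.}
An entire function $f$ has \emph{bandwidth} $\ell$ if $|f(\kappa)|\le e^{\ell|\im\kappa|}$ for all complex $\kappa$. We use the Paley--Wiener and Phragm\'en--Lindel\"of theorems in the following form~\cite{Boas}. For $f$ of exponential type with $|f|\le1$ on $\RR$, three conditions are equivalent: $f$ has bandwidth $\ell$; its Fourier transform is supported in $[-\ell,\ell]$; and $\limsup_{|y|\to\infty}|y|^{-1}\log|f(iy)|\le\ell$. We write $f^\ast(\kappa)=\overline{f(\bar\kappa)}$, and call $f$ \emph{rapidly decreasing} if it is $O(|\kappa|^{-N})$ on $\RR$ for every $N$.

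Let $\cU_\ell$ be the set of entire matrix functions that lie in $\SU$ for real $\kappa$ and satisfy
\[
  \|U(\kappa)\|\le e^{\ell|\im\kappa|},\qquad U(-\kappa)=\tau^zU(\kappa)\tau^z .
\]
This set is closed under inversion, and $\cU_\ell\,\cU_{\ell'}\subset\cU_{\ell+\ell'}$. It contains the propagator of \eqref{eq:dirac} over a time $\ell$, for every real integrable $m$. In the basis $|\up\rangle,|\dn\rangle$ its elements have the form
\begin{equation}\label{eq:FG}
  \begin{pmatrix}F&-G^\ast\\ G&F^\ast\end{pmatrix},\qquad FF^\ast+GG^\ast=1,
\end{equation}
with $F$ even and $G$ odd. On the imaginary axis the identity reads $|F|^2-|G|^2=1$.

\paragraph{Admissible amplitudes.}
Accordingly, call $F$ \emph{$\ell$-admissible} if it is even, has bandwidth $\ell$, and satisfies $|F(iy)|\ge1$ for all real $y$. These are the continuum forms of the achievability conditions of QSP~\cite{LYC,GSLW}. They force $|F(0)|=1$, which is the unsteerable mode.

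The Fourier transform of an even probability measure on $[-\ell,\ell]$ is $\ell$-admissible. We fix one such function $\phi$, coming from a smooth density supported in $[-1,1]$. It satisfies $|\phi(\kappa)|\le C_N(1+|\kappa|)^{-N}e^{|\im\kappa|}$.

\paragraph{The steering theorem.}
A \emph{profile} of length $\ell$ is a smooth real function $m$ on $(0,\ell)$ that equals $-u^{-2}$ near $0$ and $(\ell-u)^{-2}$ near $\ell$. These divergent ends will keep the hard modes adiabatic. Put
\[
  |F_m(\kappa)|=\lim_{u\to0}|\langle\up|U(\ell-u,u;\kappa)|\up\rangle| .
\]
The limit exists for real $\kappa$, because the propagator over an interval of length $u$ is within $|\kappa|u$ of a diagonal unitary, whatever $m$ is.

\begin{theorem}\label{thm:qsp}
Let $F$ be $\ell$-admissible and rapidly decreasing. For every $\eta>0$ and $N$ there is a profile $m$ of length at most $\ell+\eta$ such that
\[
  \big||F_m(\kappa)|-|F(\kappa)|\big|\le\eta\,(1+\kappa)^{-N}\qquad(\kappa\ge0).
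\]
\end{theorem}

\subsection{The lower bound}\label{sec:lower}

The following extremal inequality is classical. It plays the role of the Cauchy--Schwarz step in Ref.~\cite{Marwaha}.

\begin{lemma}\label{lem:extremal}
If $F$ is even, has bandwidth $1$ and satisfies $|F(0)|=1$, then $\int_0^\infty|F|^2\alpha\kappa^{\alpha-1}d\kappa\ge C_\alpha$. Equality holds for the $1$-admissible function
\[
  F_\alpha(\kappa)=\Gamma(1+\nu)(2/\kappa)^\nu J_\nu(\kappa),\qquad\nu=\alpha/2 .
\]
\end{lemma}

\begin{proof}
We use standard properties of Bessel functions~\cite{Watson}. For $0<\eta<1$ let $\tilde F(\kappa)=F((1-\eta)\kappa)\phi(\eta\kappa)$. Integrate $\tilde F(\kappa)\kappa^{\nu-1}H^{(1)}_\nu(\kappa)$ along the real line, passing above $0$. The result is zero, because the contour can be closed in the upper half-plane, where $H^{(1)}_\nu=O(e^{-\im\kappa})$ at infinity. The values at $\pm\kappa$ add up to $2\tilde F\kappa^{\nu-1}J_\nu$, and $\kappa^\nu H^{(1)}_\nu\to-i2^\nu\Gamma(\nu)/\pi$ at $0$. Hence
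\[
  \int_0^\infty\tilde F(\kappa)\,\kappa^{\nu-1}J_\nu(\kappa)\,d\kappa=2^{\nu-1}\Gamma(\nu)F(0).
\]
Since $\int_0^\infty J_\nu^2\,d\kappa/\kappa=1/(2\nu)$, Cauchy--Schwarz gives the inequality for $\tilde F$. Now use $|\phi|\le1$ and let $\eta\to0$. The same Bessel integral gives equality for $F_\alpha$. By Poisson's formula, $F_\alpha$ is the Fourier transform of the probability density proportional to $(1-x^2)^{\nu-1/2}$ on $[-1,1]$.
\end{proof}

Take any schedule of duration $T$ and set $m(u)=\mu T(s(Tu)-s_c)$ on $[0,1]$. Let $F_T$ be its amplitude in \eqref{eq:dirac}, which is $1$-admissible. The operator $TH_k(s)$ differs from the generator of \eqref{eq:dirac} at $\kappa=TE_k$ by at most $T(2|e_k|+|\mu_k-\mu|)$. By (A2), for each fixed $K$,
\begin{equation}\label{eq:soft}
  P_k=|F_T(TE_k)|^2+o(1)\quad\text{when }TE_k\le K,
\end{equation}
uniformly in the mode and in the schedule.

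Let $\Sigma_T$ be the image of $dk/\cN(1/T)$ under $k\mapsto TE_k$. By (A3), $\Sigma_T[0,K]\to K^\alpha$. Since the total measure is finite, we also have $\Sigma_T[0,K]\le CK^\alpha$ for all $K$ and all large $T$. By Montel's theorem, every sequence of amplitudes $F_T$ has a subsequence converging locally uniformly to a $1$-admissible $F$. Along it,
\[
  \liminf\frac{\int P_k\,dk}{\cN(1/T)}\ge\int_0^K|F|^2\alpha\kappa^{\alpha-1}d\kappa
\]
for every $K$. Lemma~\ref{lem:extremal} now gives the lower bound in \eqref{eq:main}.

\subsection{The complementary function}\label{sec:complement}

We begin the proof of Theorem~\ref{thm:qsp}. After decreasing $\ell$ if necessary, we may assume that
\begin{equation}\label{eq:exacttype}
  \limsup_{y\to\infty}y^{-1}\log|F(iy)|=\ell .
\end{equation}
The function $1-FF^\ast$ is even and vanishes at $0$. It therefore equals $\kappa^2S(\kappa^2)$, with $S$ entire of order at most $1/2$. Here $S\not\equiv0$, because $F$ decays. Admissibility gives $S\ge0$ on both halves of the real line. So the real zeros of $S$ have even multiplicity, and the others come in conjugate pairs. Hadamard's theorem gives $S=QQ^\ast$, with $Q$ of order at most $1/2$.

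The function $G=\kappa\,Q(\kappa^2)$ is odd and has order at most $1$. It satisfies $|G|\le1$ on $\RR$ and $|G(iy)|^2=|F(iy)|^2-1\le e^{2\ell|y|}$. The Phragm\'en--Lindel\"of principle in each quadrant shows that $G$ has bandwidth $\ell$. Hence \eqref{eq:FG} defines a matrix $V\in\cU_\ell$ with $\langle\up|V|\up\rangle=F$.

\subsection{The inverse map}

From now on $|\pm\rangle$ denote the following eigenvectors of $\tau^x$:
\[
  |+\rangle=\frac{|\up\rangle+|\dn\rangle}{\sqrt2},\qquad
  |-\rangle=i\,\frac{|\up\rangle-|\dn\rangle}{\sqrt2}.
\]
In this basis $J=-i\tau^z$ is the real matrix $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and \eqref{eq:dirac} becomes
\begin{equation}\label{eq:chiral}
  \psi_+'=-i\kappa\psi_++m\psi_-,\qquad \psi_-'=i\kappa\psi_--m\psi_+ .
\end{equation}
Parity says that the entries of $U\in\cU_\ell$ satisfy $U_{ij}(-\bar\kappa)=\overline{U_{ij}(\kappa)}$. They thus have real Fourier transforms, and they are real on the imaginary axis. Write $\hat f(\kappa)=\int f(x)e^{i\kappa x}dx$.

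The next lemma replaces Haah's factorization~\cite{Haah}. It is a form of the layer peeling used in inverse scattering and pulse design~\cite{BLK,Epstein}. We include a proof because we need both smoothness and the exact duration.

\begin{lemma}\label{lem:peel}
Let $f_0\in L^2(\RR)$ and $g_0\in C^\infty(\RR)$ be real and supported in $[0,2L]$, with $|1+\hat f_0|^2+|\hat g_0|^2=1$ on $\RR$. Then there is a real $m\in C^\infty(\RR)$, supported in $[0,L]$, such that $e^{iL\kappa}U(L,0;\kappa)|+\rangle$ has components $(1+\hat f_0,\hat g_0)$.
\end{lemma}

\begin{proof}
Let $X_j$ be the space of $C^j$ functions on $[0,\infty)$ that vanish on $[2L,\infty)$. For real $f,g\in L^2[0,2L]$, the identity $|1+\hat f|^2+|\hat g|^2=1$ implies, for almost every $x>0$,
\begin{equation}\label{eq:unit}
  f(x)+\int_0^\infty\!\big[f(x+y)f(y)+g(x+y)g(y)\big]dy=0 .
\end{equation}
In particular $f$ is bounded. The operator $h\mapsto\int_0^\infty h(\cdot+y)f(y)\,dy$ commutes with $\partial_x$. On any half-line $x\ge x_0\ge0$, in the norm $\sup e^{\Lambda x}|h(x)|$, it has norm at most $\|f\|_2/\sqrt{2\Lambda}$. Take $\Lambda$ large and sum the Neumann series in \eqref{eq:unit}. This shows that $f_0$ lies in every $X_j$. It also shows that
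\begin{equation}\label{eq:fbyg}
  \sup_{x\ge x_0}|f|\le C\sup_{x\ge x_0}|g|\qquad(x_0\ge0),
\end{equation}
where $C$ depends only on $L$ and on bounds for $\|f\|_2$ and $\|g\|_2$.

Now solve, for $w,x\ge0$ and with data $(f_0,g_0)$ at $w=0$,
\begin{equation}\label{eq:peel}
\begin{gathered}
  \partial_wf=-qg,\qquad \partial_wg=2\partial_xg+qf,\\
  q(w)=-2g(w,0).
\end{gathered}
\end{equation}
Left translation is a strongly continuous contraction semigroup on $X_j$, and the remaining terms form a bounded quadratic map. So there is a unique local solution in every $X_j\times X_j$, and its norm grows by at most the factor $\exp\int_0^w|q|$. By the equations it is smooth in $(w,x)$. Moreover,
\[
  \partial_w\big(\|f\|_2^2+\|g\|_2^2\big)=-q^2/2 .
\]
Thus $\int q^2$ stays bounded, and the solution exists for all $w$.

Integration by parts shows that $a=1+\hat f$ and $b=\hat g$ obey
\begin{equation}\label{eq:ab}
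  \partial_wa=-qb,\qquad\partial_wb=-2i\kappa b+qa .
\end{equation}
These equations preserve $|a|^2+|b|^2$, so \eqref{eq:fbyg} holds for all $w$ with one constant. Duhamel's formula reads
\begin{multline}\label{eq:duhamel}
  g(w,x)=g_0(x+2w)\\+\int_0^wq(w')f\big(w',x+2w-2w'\big)\,dw' .
\end{multline}
Let $Y(w)$ be the supremum of $|g(w,x)|$ over $x\ge\max(0,2L-2w)$. By \eqref{eq:duhamel} and \eqref{eq:fbyg}, $Y(w)\le C\int_0^w|q|Y$. Gronwall's inequality gives $Y=0$. Hence $f$, $g$ and $q$ vanish for $w\ge L$. At $x=0$, Eq.~\eqref{eq:duhamel} gives $|q(w)|\le2|g_0(2w)|+C\int_0^w|q|$, so $q$ vanishes to infinite order at $w=0$.

Therefore $m(u)=q(L-u)$ on $[0,L]$ extends smoothly by zero. With $u=L-w$, Eq.~\eqref{eq:ab} is \eqref{eq:chiral} for $\psi=e^{-i\kappa u}(a,b)$, and $\psi=(1,0)$ at $u=0$.
\end{proof}

\subsection{The adiabatic ramps}

\begin{lemma}\label{lem:adiabatic}
Let $\lambda(u)=\min(u,\ell_0-u)$ and $\kappa\ge1$. Let $H(u)$ be a smooth real combination of $\tau^x$ and $\tau^z$ on $[u_0,u_1]\subset(0,\ell_0)$, with
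\[
  \|H\|\ge c(\kappa+\lambda^{-2}),\qquad\|\partial_u^jH\|\le C_j\lambda^{-2-j}\quad(j\ge1).
\]
The amplitude to pass from the ground state at $u_0$ to the excited state at $u_1$ is at most $C[\kappa^{-N}+\lambda(u_0)+\lambda(u_1)]$, where $C$ depends only on $N,\ell_0,c$ and the $C_j$. The term $\lambda(u_i)$ may be omitted if all derivatives of $H$ vanish at $u_i$.
\end{lemma}

\begin{proof}
We use Berry's adiabatic iteration~\cite{Berry}. Put $\Omega=\|H\|$, so that $\Omega\lambda\ge c\max(\sqrt\kappa,1/\lambda)$. Write $h\prec W$ if $|\partial_u^jh|\le C_j'W\lambda^{-j}$ for all $j\ge0$.

In the instantaneous eigenframe, the generator has a diagonal field $\Omega_1=\Omega\prec\Omega$ and a transverse field $g_1\prec\lambda^{-1}$ along a fixed axis. Diagonalize again, and repeat. The $j$th step rotates the frame by the angle $\arctan(g_j/\Omega_j)$ and produces
\[
  \Omega_{j+1}=\sqrt{\Omega_j^2+g_j^2},\qquad
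  g_{j+1}=\pm\tfrac12\partial_u\arctan\frac{g_j}{\Omega_j}.
\]
By induction and the chain rule, $\Omega\le\Omega_j\prec\Omega$ and $g_j\prec\lambda^{-1}(\Omega\lambda)^{1-j}$. In frame number $2N+2$, the transition amplitude is at most $\int|g_{2N+2}|\,du\le C\kappa^{-N}$. That frame differs from the eigenframe by $O(1/(\Omega\lambda))=O(\lambda)$. The two coincide wherever all derivatives of $H$ vanish.
\end{proof}

Fix $\delta=\eta/4$. Choose a smooth function $m_0$ on $(0,\infty)$ that equals $-u^{-2}$ near $0$, is negative on $(0,\delta)$, and vanishes on $[\delta,\infty)$. The \emph{entrance ramp} is $m_0$ on $(0,\delta]$. Its propagator, with a divergent diagonal phase removed, is
\[
  \Psi(\kappa)=\lim_{u\to0}U(\delta,u;\kappa)\,U(\delta,u;0)^{-1}\in\cU_\delta .
\]
The limit is locally uniform, since $\|U(u,u';\kappa)U(u,u';0)^{-1}-1\|\le e^{|\kappa|u}-1$ for $u'<u$. The \emph{exit ramp} is $-m_0(\delta-u)$. Its propagator, in the same sense, is $\Phi=\tau^z\Psi^{-1}\tau^z$. We need one property on each axis.

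\paragraph{The real axis.}
Lemma~\ref{lem:adiabatic}, with $\ell_0=2\delta$, $u_1=\delta$ and $u_0\to0$, gives
\begin{equation}\label{eq:r}
  r(\kappa):=|\langle+|\Psi|\up\rangle|=|\langle\up|\Phi|-\rangle|=O(\kappa^{-N})
\end{equation}
as $\kappa\to+\infty$, for every $N$.

\paragraph{The imaginary axis.}
We claim that
\begin{equation}\label{eq:grow}
  \liminf_{y\to\infty}y^{-1}\log\big\|\langle-|\Psi(iy)\big\|\ge\delta .
\end{equation}
Fix $0<u_0<\delta/4$, and let $y>\bar m:=\max_{[u_0,\delta]}|m_0|$. Solve \eqref{eq:chiral} at $\kappa=iy$, starting from $(1,0)$ at $u_0$. The ratio $\xi=\psi_-/\psi_+$ obeys $\xi'=-2y\xi+|m_0|(1+\xi^2)$, so it stays in $[0,1]$. Hence $\psi_+(u)\ge e^{(y-\bar m)(u-u_0)}$, and
\[
  \psi_-(\delta)\ge\int_{\delta-u_0}^\delta e^{-y(\delta-u)}|m_0|\psi_+\,du\ge c\,e^{y(\delta-3u_0)} .
\]
Since $\Psi=U(\delta,u_0)\Psi'$ with $\Psi'\in\cU_{u_0}$, we get $\|\langle-|\Psi(iy)\|\ge c\,e^{y(\delta-4u_0)}$. As $u_0$ is arbitrary, \eqref{eq:grow} follows.

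\subsection{Undoing the ramps}

The ramps spoil the desired amplitude at intermediate $\kappa$, however short they are. The key step is to have the middle of the schedule undo them. We ask it to implement
\begin{equation}\label{eq:middle}
  U=\Phi^{-1}V\Psi^{-1}\in\cU_L,\qquad L=\ell+2\delta .
\end{equation}
Put $a=e^{iL\kappa}\langle+|U|+\rangle$ and $b=e^{iL\kappa}\langle-|U|+\rangle$. Both are bounded by $1$ in the upper half-plane. We show that this pair can be approximated by pairs to which Lemma~\ref{lem:peel} applies.

\paragraph{The entry $b$ decays.}
Insert the basis $|\up\rangle,|\dn\rangle$ on both sides of $V$. For $\kappa\ge0$, three of the four terms contain a factor of modulus $r$, and the fourth contains $\langle\dn|V|\dn\rangle$. So $|b|\le|F|+3r$. By parity, $b$ is rapidly decreasing. Thus $b=\hat g$, with $g$ real, smooth and supported in $[0,2L]$.

\paragraph{The entry $a$ has no exponential factor.}
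We may replace $V$ by $J^jVJ^{j'}$ with $j,j'\in\{0,1\}$, since this preserves the moduli of its entries in the basis $|\up\rangle,|\dn\rangle$. At $\kappa=iy$, the row $\bm x=\langle+|\Phi^{-1}$ and the column $\bm z=\Psi^{-1}|+\rangle$ are real in the basis $|\pm\rangle$. Both have norm $\|\langle-|\Psi\|$. Since $J$ is a rotation by a right angle,
\begin{align*}
  \sum_{j,j'}|\bm xJ^jVJ^{j'}\bm z|^2&=\|\bm x\|^2\|\bm z\|^2\|V\|_{\rm HS}^2\\
  &\ge\|\langle-|\Psi(iy)\|^4\,|F(iy)|^2 .
\end{align*}
By \eqref{eq:exacttype} and \eqref{eq:grow}, one of the four choices gives
\begin{equation}\label{eq:nodelay}
  \limsup_{y\to\infty}y^{-1}\log|a(iy)|=0 .
\end{equation}
We make that choice.

A nonzero entire function bounded in the upper half-plane has a canonical factorization there~\cite{Garnett}. It is the product of a unimodular constant, an outer function $O$, a Blaschke product, and a factor $e^{i\sigma\kappa}$ with $\sigma\ge0$. For $a$, Eq.~\eqref{eq:nodelay} forces $\sigma=0$. On $\RR$, the function $\log|a|=\frac12\log(1-|b|^2)$ decreases rapidly and has finitely many logarithmic singularities, so it lies in $L^2$. We may therefore take $O=e^h$, with $h$ in the Hardy space $H^2$ and $\operatorname{Re}h\le0$. Then $|O-1|\le|h|$, so $O-1\in L^2(\RR)$.

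\paragraph{Removing distant zeros.}
Define
\[
  \Pi_j(\kappa)=\prod_{|\zeta|>j}\frac{1-\kappa/\zeta}{1-\kappa/\bar\zeta},\qquad a_j=a/\Pi_j ,
\]
where $\zeta$ runs over the zeros of $a$ in the open upper half-plane, with multiplicity. These zeros are symmetric under $\zeta\mapsto-\bar\zeta$. Each $a_j$ is entire, and on $\RR$ it satisfies $|a_j|=|a|$ and $a_j(-\kappa)=\overline{a_j(\kappa)}$. As $\Pi_j$ is the tail of a convergent product, $a_j\to a$ locally uniformly on $\RR$.

Both $a_j$ and $e^{2iL\kappa}a_j^\ast=e^{2iL\kappa}a^\ast\,\Pi_j$ are bounded by $1$ in the upper half-plane. So the Fourier transform of $a_j$ is supported in $[0,2L]$. Also, $a_j$ is a unimodular constant times $O$ times a finite Blaschke product. Hence $a_j-c_j\in L^2(\RR)$ for some unimodular constant $c_j$, and symmetry forces $c_j=\pm1$.

Lemma~\ref{lem:peel} now applies to the pair $c_j(a_j,b)$. It gives a smooth $m_j$, supported in $[0,L]$, with propagator $c_jU_j$. Here $U_j$ is $U$ with $a$ replaced by $a_j$.

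\paragraph{Assembling the profile.}
Concatenate the entrance ramp, $m_j$ and the exit ramp. The result is a profile $m$ of length $\ell+\eta$, with $|F_m|=|\langle\up|\Phi U_j\Psi|\up\rangle|$. By construction $|\langle\up|\Phi U\Psi|\up\rangle|=|F|$. The difference $U_j-U$ is diagonal in the basis $|\pm\rangle$, so \eqref{eq:r} gives
\[
  \big||F_m|-|F|\big|\le2\,|a_j-a|\,r\qquad(\kappa\ge0).
\]
The factor $|a_j-a|$ is at most $2$ and tends to zero locally uniformly, while $r$ decreases rapidly. Taking $j$ large proves Theorem~\ref{thm:qsp}.\qed

\subsection{From profiles to schedules}\label{sec:upper}

Fix a smooth nondecreasing function $\chi$ with $\chi(x)=x$ near $0$, $\chi=-s_c$ on $(-\infty,-1]$ and $\chi=1-s_c$ on $[1,\infty)$. For a profile $m$ of length $\ell_0$ and a time scale $T_0$, define
\begin{equation}\label{eq:schedule}
  s(t)=s_c+\chi\Big(\frac{m(t/T_0)}{\mu T_0}\Big),\qquad0<t<\ell_0T_0 .
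\end{equation}
This is a smooth schedule from $0$ to $1$. It can be prolonged by $s=1$ without changing any $P_k$. In the bulk it has the scaling form that Ref.~\cite{MFS2} observed numerically for optimal QAOA angles.

\begin{lemma}\label{lem:transfer}
Assume \emph{(A1)} and \emph{(A2)}. For all large $T_0$, the schedule \eqref{eq:schedule} satisfies $P_k\le C_N(1+T_0E_k)^{-N}$, with $C_N$ independent of $k$ and $T_0$. As $T_0\to\infty$, we have $P_k-|F_m(T_0E_k)|^2\to0$ uniformly on $T_0E_k\le K$, for each $K$.
\end{lemma}

\begin{proof}
Put $\kappa=T_0E_k$ and $\tilde m=\mu T_0\,\chi(m/(\mu T_0))$. In the time $u=t/T_0$ the generator is
\[
  H(u)=T_0\Delta_k\tau^x+\big[(\mu_k/\mu)\,\tilde m(u)+T_0e_k\big]\tau^z .
\]
For the first claim we may assume $\kappa\ge1$. With $\lambda=\min(u,\ell_0-u)$, a profile satisfies $1+|m|\ge c\lambda^{-2}$ and $|\partial_u^jm|\le C_j\lambda^{-2-j}$. Let $I$ be the interval on which $\lambda^{-2}\le2\mu T_0$. On $I$ the same bounds hold for $\tilde m$, uniformly in $T_0$. The first follows from $|\chi(x)|\ge c\min(|x|,1)$, and the second from the chain rule. By (A1), $\|H\|\ge c(\kappa+\lambda^{-2})$ on $I$. For large $T_0$, the schedule is constant near each endpoint of $I$ and beyond it. Lemma~\ref{lem:adiabatic} therefore applies with no endpoint terms.

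For the second claim fix a small $u_0$. On $[u_0,\ell_0-u_0]$ we have $\tilde m=m$ for large $T_0$, so $H=\kappa\tau^x+m\tau^z+o(1)$ by (A2). On the two remaining intervals, the propagators are within $Ku_0$ of diagonal unitaries. The initial and final vectors tend to $|\up\rangle$. Let $T_0\to\infty$ and then $u_0\to0$.
\end{proof}

Apply Theorem~\ref{thm:qsp}, with $N>\alpha$, to the $(1+\eta)$-admissible function $F=F_\alpha(\kappa)\phi(\eta\kappa)$. We obtain a profile of length at most $1+2\eta$, depending only on $\alpha$ and $\eta$, with
\[
  \int_0^\infty|F_m|^2\alpha\kappa^{\alpha-1}d\kappa\le C_\alpha+O(\eta).
\]
Take $T_0=T/(1+2\eta)$. Lemma~\ref{lem:transfer} and the properties of $\Sigma_{T_0}$ in Sec.~\ref{sec:lower} give
\[
  \int P_k\,dk\le\big(C_\alpha+O(\eta)+o(1)\big)\,\cN(1/T_0).
\]
Since $\cN(1/T_0)\sim(1+2\eta)^\alpha\cN(1/T)$ and $\eta$ is arbitrary, Theorem~\ref{thm:main} follows.\qed

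\subsection{The finite ring}

We prove Theorem~\ref{thm:ring}. With $h=2\pi T/n$ we have $T\eres=(h/\pi)\sum_jP_{k_j}$. Suppose that $T\le(1-\delta)n/2$. It suffices to treat subsequences along which $h\to h_0\in[0,\pi)$.

The measure with mass $h/\pi$ at each point $TE_{k_j}$ gives $[0,K]$ a mass at most $C(1+K)$, because $E_k\ge2k/\pi$. It converges vaguely to a measure $\Sigma$. If $h_0=0$, then $\Sigma=d\kappa/\pi$. Otherwise $\Sigma$ has mass $h_0/\pi$ at each point $h_0(j-\frac12)$. Let $F$ be even and rapidly decreasing, with bandwidth $\ell$ and $\ell h_0<\pi$. Poisson summation gives
\begin{equation}\label{eq:poisson}
  \int|F|^2d\Sigma=\frac1\pi\int_0^\infty|F|^2d\kappa .
\end{equation}

For the lower bound, let $F$ be a subsequential limit of the amplitudes in \eqref{eq:soft}. Apply \eqref{eq:poisson} to $F(\kappa)\phi(\eta\kappa)$ with $\eta$ small, and then Lemma~\ref{lem:extremal}, rescaled, with $C_1=\pi/2$. This gives $\liminf T\eres\ge1/(2+2\eta)$.

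For the upper bound, take the schedule of Sec.~\ref{sec:upper} with $\alpha=1$, and define $h$ with $T_0$ in place of $T$. Lemma~\ref{lem:transfer} and \eqref{eq:poisson}, applied to $F_1(\kappa)\phi(\eta\kappa)$, give $\limsup T\eres\le\frac12+O(\eta)$.

Finally let $T\ge(1+\delta)n/2$. Apply Theorem~\ref{thm:qsp} to the $(1+\eta)$-admissible function $\cos(\kappa)\phi(\eta\kappa)$, with $2\eta\le\delta$, and use \eqref{eq:schedule} with $T_0=n/2$. Then $T_0E_{k_j}\to\pi(j-\frac12)$, which is a zero of the cosine, and $T_0E_{k_j}\ge2j-1$. By Lemma~\ref{lem:transfer}, the expected number $2\sum_jP_{k_j}$ of uncut edges has a limit of size $O(\eta^2)$. Letting $\eta\to0$ slowly with $n$ completes the proof.\qed

\subsection{Trading depth for time}

We prove Theorem~\ref{thm:qaoa}. For $n\ge2p+2$ the residual energy does not depend on $n$~\cite{FGG}, so it equals $\int_0^\pi P_k\,dk/\pi$. Note that $R\to\infty$. Put
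\[
  \bm n_\pm=(\sin\tfrac k2,\,0,\,\pm\cos\tfrac k2),\qquad D=e^{-ik\tau^y/4}.
\]
On mode $k$, $H_C$ acts as $2\bm n_+\!\cdot\bm\tau=2D\tau^zD^{-1}$, and $B$ acts as $-2\bm n_-\!\cdot\bm\tau=2D^{-1}\tau^zD$. If $U_k$ is the circuit on that mode, then $P_k=|A(k)|^2$ with $A(k)=\langle\up|D^{-1}U_kD^{-1}|\up\rangle$.

\paragraph{The lower bound.}
The function $A$ is entire and even, and $|A(0)|=1$. The circuit has $2p$ factors $D^{\pm1}e^{-2ix\tau^z}D^{\mp1}$, where $x$ runs over the angles. At $\im k=y$, such a factor has determinant $1$ and squared Hilbert--Schmidt norm $2\cos^22x+2\sin^22x\cosh y$. Its operator norm is therefore $e^\xi$, with
\[
  \xi\le\sinh\xi=|\sin2x|\sinh(|y|/2).
\]
The function $\sin\min(2x,\pi/2)$ is concave and nondecreasing for $x\ge0$, and it dominates $|\sin2x|$. Hence $\sum|\sin2x|\le2R$, and
\[
  |A(k)|\le\exp\big(2R\sinh(|y|/2)+|y|/2\big).
\]
So the functions $A(\kappa/R)$ are locally bounded, and every subsequential limit has bandwidth $1$. Lemma~\ref{lem:extremal} and Fatou's lemma give $\liminf R\,\eres\ge1/2$.

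\paragraph{The FGG circuit as an amplifier.}
We use the following result of Refs.~\cite{Kol,Marwaha}. For each even $M=2q+2\ge4$, there are depth-$q$ angles such that, for all $k\in[0,\pi]$,
\begin{equation}\label{eq:fejer}
  P_k=\mathcal K_M(k/2),\qquad\mathcal K_M(\theta)=\frac{\sin^2M\theta}{M^2\sin^2\theta}.
\end{equation}
Shifting an angle by $\pi/2$ changes only a sign on each mode, so we take all these angles in $[-\pi/4,\pi/4]$.

Let $W$ be any QAOA circuit. Write $\cos^2\theta(k)$, with $\theta\in[0,\pi/2]$, for the excitation probability that it leaves. In the circuit behind \eqref{eq:fejer}, replace $H_C$ by $W^\dagger H_CW$, and apply $W$ at the end. On mode $k$, this changes the angle between the cost axis and the initial Bloch vector from $k$ to $2\theta(k)$. Only that angle matters, so now $P_k=\mathcal K_M(\theta(k))$. This is the nesting familiar from fixed-point search~\cite{YLC}.

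\paragraph{A fast block.}
Fix $x\in(0,\pi/4]$ and an integer $r$ with $r\sin2x\ge2$. Take
\[
  W=e^{-i\pi B/8}\,e^{-i\gamma H_C}\big(e^{ixB}e^{-ixH_C}\big)^r,\qquad|\gamma|\le\pi/4 .
\]
On mode $k$ the repeated layer equals $1-ik\sin(2x)\,e^{2ix\tau^z}\tau^x+O(k^2)$. At $k=0$, the two remaining exponentials have $k$-derivatives of norm at most $1/2$ each, and the two factors $D^{-1}$ have $k$-derivatives of norm $1/4$ each. All four are diagonal there. Thus $\theta(k)\sim\vartheta k$ as $k\downarrow0$, with
\[
  \vartheta\ge r\sin2x-\tfrac32 .
\]

We choose $\gamma$ so that $\theta$ has no zero in $(0,\pi]$. Let $\bm v(k)$ be the Bloch vector after the $r$ repeated layers. The last two gates rotate it by $4\gamma$ about $\bm n_+$, and then by a right angle about $\bm n_-$. If $\theta(k)=0$, the result is $\bm n_+$, which requires
\[
  \bm v\cdot\bm n_+=(\bm n_+\!\cdot\bm n_-)^2=\cos^2k .
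\]
Both sides are analytic in $k$. They differ near $0$, where the left side is at most $1-2(r\sin2x-\frac12)^2k^2+o(k^2)$. So there are finitely many solutions. At a solution in $(0,\pi)$, $\bm v$ is not parallel to $\bm n_+$, so only finitely many $\gamma$ give $\theta(k)=0$. We avoid these values. At $k=\pi$ we have $\bm n_+=\bm n_-$ and $\theta=\pi/2$.

It follows that $\sin\theta(k)\ge ck$ on $[0,\pi]$. Substituting $k=\kappa/M$ and using dominated convergence, we obtain
\[
  \eres=\int_0^\pi\mathcal K_M(\theta(k))\frac{dk}\pi=\frac{1+o(1)}{2M\vartheta}\qquad(M\to\infty).
\]

\paragraph{Counting resources.}
The full circuit consists of $M-1$ copies of $W^{\pm1}$ and $M-2$ further exponentials. It is a QAOA circuit of depth at most $M(r+2)$ and time at most $M(2rx+2)$. Let $M$ be the largest even integer for which these are at most $p$ and $T$. Pass to a subsequence along which $\min(T/p,\pi/2)\to t_0$.

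If $t_0>0$, take $x=t_0/2$. Then $R\sim p\sin t_0$ and $\liminf M\vartheta/R\ge1-O(1/r)$, and we let $r\to\infty$. If $t_0=0$, then $R\sim T$, only the time constraint binds, and
\[
  \liminf\frac{M\vartheta}{R}\ge\frac{r\sin2x-3/2}{2rx+2}.
\]
We let $r\to\infty$ and then $x\to0$. This proves Theorem~\ref{thm:qaoa}.\qed

\section{Conclusion}

Under (A1)--(A3), the best annealing schedule leaves a defect density asymptotic to $C_\alpha\cN(1/T)$. At a Dirac point this is one defect in each region that a critical quasiparticle can reach in the available time. The FGG value has the same reading, since $2p+2$ is the number of sites in the light cone of an edge. Equation~\eqref{eq:tradeoff} shows that on the ring the rule holds for every large budget of depth and time.

The mechanism is that one mode cannot be steered, and the excitation amplitude around it has a bandwidth set by the duration. Theorem~\ref{thm:qsp} shows that, for decaying amplitudes, admissibility is the only constraint up to arbitrarily small errors. In particular, the protection of all other modes costs an arbitrarily small fraction of the time.

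Our results are asymptotic and give no rate of convergence. The schedules are smooth, but we have not shown that they can be taken monotone. Unlike the proof in Ref.~\cite{Kol}, ours has not been machine-checked. Whether interacting critical points obey a similar law remains open.

\end{document}
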